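\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\dt}{\mathrm{det}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\F}{\mathscr F}
\newcommand{\term}{\textbf}

\title{Separating Reinforcement Learning Frameworks by Counting Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Separating RL Frameworks by Counting Values}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Alexander and Pedersen classify the transformations among four
reinforcement learning (RL) frameworks, in which agents and environments
may each be deterministic or stochastic. We give a short, self-contained
proof of their classification by counting the values that total reward can
take. The proof needs no Bayesian mixtures, and it allows real rewards in
place of integer ones, which answers a question of theirs. The statement
needs correcting: the original argument uses a condition that is missing
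from the definition of a transformation, and without that condition the
theorem is false. We settle all twelve cases both with the condition and
without it.
\end{abstract}

\section{Introduction}

\emph{How many different scores can be earned?} One can ask this of a fixed
environment as the agent varies, or of a fixed agent as the environment
varies. We will see that these two counts suffice to tell deterministic
reinforcement learning (RL) from stochastic RL.

Alexander and Pedersen \cite{ap} compare RL frameworks by means of
\term{transformations}, which carry agents forward and environments backward
while respecting the ranking of agents. Their main result
\cite[Theorem 2]{ap} concerns four frameworks, obtained by allowing or
forbidding randomness on either side of the interaction. It asserts that of
the twelve ordered pairs of distinct frameworks, five admit a transformation
and seven do not.

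Their proof is the only earlier one we know of. It forms Bayesian mixtures
of agents and of environments, referring to \cite{mixtures} for the details.
It rules out two pairs by an order property of the integers, and then rules
out five more by composing transformations. We replace all of this with two
observations.
\begin{itemize}
\item An environment can give exactly two values to the deterministic
agents, but no environment gives exactly two values to the stochastic
agents.
\item A deterministic agent earns only countably many values in
deterministic environments, but every agent earns uncountably many in
stochastic environments.
\end{itemize}
Each observation rules out four pairs directly, and together they cover all
seven. Neither needs integer rewards, so we also answer the question, left
open in \cite{ap}, of whether the classification holds for rational rewards.

Read literally, \cite[Theorem 2]{ap} is false, so we must say exactly what
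we prove. Two small repairs are needed: a superscript and a subscript are
interchanged in its statement, and there must be at least two
actions.\footnote{The printed condition is ``$\mathscr G=\F^{\rnd}_{\dt}$ or
$\mathscr H=\F^{\dt}_{\rnd}$''. This excludes the transformation from
$\F^{\dt}_{\dt}$ to $\F^{\rnd}_{\dt}$ built in \cite[Proposition 1]{ap}. We
use the orientation that the proofs in \cite{ap} use. With only one action,
all agents behave alike and no transformations exist.} The third repair is
substantial. The proof of \cite[Theorem 3]{ap} transfers an inequality
between \emph{two environments} for one agent, whereas the definition of a
transformation only transfers inequalities between \emph{two agents} in one
environment. We call a transformation \emph{two-sided} if it permits this
step. Part 1 of Theorem \ref{main} below is the full classification of
\cite{ap} for two-sided transformations. Part 2 shows that the extra
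condition cannot be dropped: under the printed definition, eight pairs admit
a transformation.

\section{Preliminaries}

Apart from two-sidedness, the notions in this section and the four
frameworks of the next are those of \cite{ap}.

\begin{definition}
An \term{RL framework} is a triple $(A,E,V)$ consisting of a set $A$ of
\term{agents}, a set $E$ of \term{environments}, and a real \term{value}
$V^\pi_\mu$ for each $\pi\in A$ and $\mu\in E$.
\end{definition}

\begin{definition}\label{transdef}
A \term{transformation} from $(A,E,V)$ to
$(\overline A,\overline E,\overline V)$ consists of maps $\pi\mapsto\pi^*$
from $A$ to $\overline A$ and $\mu\mapsto\mu_*$ from $\overline E$ to $E$
with the following properties.
\begin{enumerate}
\item (Faithfulness) $\overline V^{\pi^*}_\mu<\overline V^{\rho^*}_\mu$ iff
$V^\pi_{\mu_*}<V^\rho_{\mu_*}$, for all $\pi,\rho\in A$ and
$\mu\in\overline E$.
\item (Nontriviality 1) $\overline V^{\pi^*}_\mu<\overline V^{\rho^*}_\mu$
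for some $\pi,\rho\in A$ and $\mu\in\overline E$.
\item (Nontriviality 2) $\overline V^{\pi^*}_\mu<\overline V^{\pi^*}_\nu$
for some $\pi\in A$ and $\mu,\nu\in\overline E$.
\end{enumerate}
It is \term{two-sided} if, in addition,
\begin{enumerate}
\item[4.] $\overline V^{\pi^*}_\mu<\overline V^{\pi^*}_\nu$ implies
$V^\pi_{\mu_*}<V^\pi_{\nu_*}$, for all $\pi\in A$ and
$\mu,\nu\in\overline E$.
\end{enumerate}
\end{definition}

Faithfulness preserves ties as well as strict inequalities. Hence, for each
$\mu$, the functions $\pi\mapsto\overline V^{\pi^*}_\mu$ and
$\pi\mapsto V^\pi_{\mu_*}$ take the same number of values.\footnote{Counting
the levels of a ranking is a familiar way to compare RL formalisms. See for
instance \cite{expressivity}, where it is used to compare ways of specifying
objectives.}

\section{Concrete results}

Let $\mathcal A$ and $\mathcal E$ be disjoint finite sets of \term{actions}
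and \term{percepts}, and let $R:\mathcal E\to\mathbb R$ assign
\term{rewards}. (In \cite{ap}, $R$ is integer-valued.) We assume there are
actions $a\neq b$ and percepts $z,u$ with $R(z)=0$ and $R(u)=1$.

A \term{history} is a finite, possibly empty, sequence $x_1y_1x_2y_2\ldots$
in which percepts $x_i$ alternate with actions $y_i$. A \term{stochastic
agent} $\pi$ gives a probability distribution $\pi(\cdot|h)$ on $\mathcal A$
for each history $h$ ending in a percept. A \term{stochastic environment}
$\mu$ gives a probability distribution $\mu(\cdot|h)$ on $\mathcal E$ for
each of the other histories. All these probabilities are rational. We regard
\term{deterministic} agents and environments as the stochastic ones whose
distributions are all point masses.

\begin{definition}[Total reward]
Summing over all histories of length $2n$, put
\begin{equation}\label{value}
V^\pi_{\mu,n}=\sum_{x_1y_1\ldots x_ny_n}
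\Bigl(\sum_{i=1}^n R(x_i)\Bigr)
\prod_{i=1}^n \mu(x_i|x_1y_1\ldots x_{i-1}y_{i-1})\,
\pi(y_i|x_1y_1\ldots x_i).
\end{equation}
Call $\mu$ \term{well-behaved} if the real limit
$V^\pi_\mu=\lim_{n}V^\pi_{\mu,n}$ exists for every stochastic agent $\pi$.
\end{definition}

\begin{definition}[The four frameworks]
Write $A^{\dt}\subsetneq A^{\rnd}$ for the sets of deterministic and
stochastic agents, and $W^{\dt}\subsetneq W^{\rnd}$ for the sets of
well-behaved deterministic and stochastic environments. For
$i,j\in\{\dt,\rnd\}$, let $\F^i_j=(A^i,W^j,V)$.
\end{definition}

\begin{theorem}\label{main}
Let $\mathscr G=(A,E,V)$ and $\mathscr H=(\overline A,\overline E,V)$ be
among the four frameworks.
\begin{enumerate}
\item A two-sided transformation from $\mathscr G$ to $\mathscr H$ exists
iff $A\subseteq\overline A$ and $\overline E\subseteq E$. For
$\mathscr G\neq\mathscr H$, this says that $\mathscr G=\F^{\dt}_{\rnd}$ or
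$\mathscr H=\F^{\rnd}_{\dt}$ (Figure \ref{diamond}).
\item A transformation from $\mathscr G$ to $\mathscr H$ exists iff
$A\subseteq\overline A$.
\end{enumerate}
\end{theorem}

\begin{figure}
\[
\begin{array}{ccccc}
 & & \F^{\rnd}_{\dt} & & \\
 & \nearrow & & \nwarrow & \\
\F^{\dt}_{\dt} & & \Big\uparrow & & \F^{\rnd}_{\rnd}\\
 & \nwarrow & & \nearrow & \\
 & & \F^{\dt}_{\rnd} & &
\end{array}
\]
\caption{The five pairs of distinct frameworks that admit a two-sided
transformation.}
\label{diamond}
\end{figure}

\subsection{Proof of Theorem \ref{main}, part 1}

We start with the positive cases, using the same inclusion maps as
\cite{ap}. For $S\subseteq\mathcal A$, let $\kappa_S\in W^{\dt}$ be the
environment that always issues $z$, except that its second percept is $u$ if
the first action lies in $S$. Thus $V^\pi_{\kappa_S}=\pi(S|z)$. For rational
$p\in[0,1]$, let $\theta_p$ be the agent whose first action is $a$ with
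probability $p$ and $b$ otherwise, and whose later actions are all $a$. The
agents $\theta_0$ and $\theta_1$ are deterministic, and
\begin{equation}\label{witness}
V^{\theta_0}_{\kappa_{\{a\}}}=V^{\theta_1}_{\kappa_\emptyset}
=0<1=V^{\theta_1}_{\kappa_{\{a\}}}.
\end{equation}
So both Nontriviality conditions hold whenever $\theta_0^*=\theta_0$ and
$\theta_1^*=\theta_1$.

\begin{proposition}[Positive cases]\label{positive}
If $A\subseteq\overline A$ and $\overline E\subseteq E$, there is a
two-sided transformation from $\mathscr G$ to $\mathscr H$.
\end{proposition}

\begin{proof}
Take $\pi^*=\pi$ and $\mu_*=\mu$. Conditions 1 and 4 of Definition
\ref{transdef} hold because no value changes, and conditions 2 and 3 hold by
\eqref{witness}.\qed
\end{proof}

For the negative cases, we first count the values that a fixed environment
gives to agents.

\begin{lemma}\label{test}
Suppose $\pi,\rho\in A^{\dt}$ have different values in some well-behaved
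environment. Then some $\tau\in W^{\dt}$ gives exactly two values to the
deterministic agents, and has $V^\pi_\tau\neq V^\rho_\tau$.
\end{lemma}

\begin{proof}
Fed percepts $x_1,\ldots,x_n$ in turn, a deterministic agent replies with a
definite string of $n$ actions. By \eqref{value}, these replies determine
its values. So $\pi$ and $\rho$ reply differently to some $x_1,\ldots,x_n$.
Let $\tau$ issue these $n$ percepts, then issue $u$ if the actions so far
are $\pi$'s reply and $z$ otherwise, and then issue $z$ forever. Rewards
vanish after step $n+1$, so $\tau$ is well-behaved. With
$c=R(x_1)+\cdots+R(x_n)$, a deterministic agent earns $c+1$ if it replies as
$\pi$ does, and $c$ otherwise.\qed
\end{proof}

By the \term{opening} of an agent we mean its restriction to histories of
length one. Suppose $\pi$ and $\rho$ differ only in their openings, and
$p\in[0,1]$ is rational. Each product in \eqref{value} contains just one
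factor from the opening, so \eqref{value} is affine in the opening. Letting
$n\to\infty$, we see that the pointwise average $p\pi+(1-p)\rho$ satisfies
\begin{equation}\label{affine}
V^{p\pi+(1-p)\rho}_\nu=pV^\pi_\nu+(1-p)V^\rho_\nu
\qquad\text{for all }\nu\in W^{\rnd}.
\end{equation}
This is the only averaging we need.\footnote{Changing an agent at a single
history and averaging there is a device used in \cite[Section 6]{mixtures}.
Lemma \ref{nottwo} also follows from the general mixture theorem
\cite[Theorem 14]{mixtures}, a relative of Kuhn's theorem on behavior
strategies \cite{kuhn}. Our proof does without that theorem by letting the
first action record which agent is being imitated.}

\begin{lemma}\label{nottwo}
No $\nu\in W^{\rnd}$ gives exactly two values to the stochastic agents.
\end{lemma}

\begin{proof}
Suppose $v(\pi)=V^\pi_\nu$ takes exactly two values on $A^{\rnd}$. Then
changing an agent's opening never changes $v$, since otherwise
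\eqref{affine} with $p=\frac12$ would give a third value.

Write $\pi[y]$ for $\pi$ with its opening replaced by ``play $y$''. Given
any agents $\pi$ and $\rho$, let $\sigma$ agree with $\pi$ at histories
whose first action is $a$, and with $\rho$ at all others. Then
\[
v(\pi)=v(\pi[a])=v(\sigma[a])=v(\sigma[b])=v(\rho[b])=v(\rho).
\]
The first, third and fifth equalities only change an opening. The second and
fourth compare agents that agree at every history they can reach. So $v$ is
constant, a contradiction.\qed
\end{proof}

\begin{theorem}\label{agents}
If $A=A^{\rnd}$ and $\overline A=A^{\dt}$, there is no transformation from
$\mathscr G$ to $\mathscr H$.
\end{theorem}

\begin{proof}
Suppose there is one. Nontriviality 1 and Lemma \ref{test} give
$\tau\in W^{\dt}\subseteq\overline E$ such that $\pi\mapsto V^{\pi^*}_\tau$
takes exactly two values on $A^{\rnd}$. By Faithfulness, so does
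$\pi\mapsto V^\pi_{\tau_*}$. This contradicts Lemma \ref{nottwo}.\qed
\end{proof}

Next we count the values that a fixed agent earns in environments.

\begin{theorem}\label{environments}
If $E=W^{\dt}$ and $\overline E=W^{\rnd}$, there is no two-sided
transformation from $\mathscr G$ to $\mathscr H$.
\end{theorem}

\begin{proof}
Suppose there is one. For each real $t\in[0,1]$, choose a binary expansion
$t=\sum_{n\geq1}t_n2^{-n}$. Let $\mu_t$ be the environment whose $n$th
percept, whatever the history, is $u$ with the rational probability
$t_n2^{-n}$ and is $z$ otherwise. Every agent has value $t$ in $\mu_t$, so
$\mu_t\in W^{\rnd}$. Fix a deterministic $\pi\in A$. By two-sidedness,
$t\mapsto V^\pi_{(\mu_t)_*}$ is strictly increasing, so $\pi$ earns
uncountably many values in $W^{\dt}$.

But in an environment from $W^{\dt}$, the agent $\pi$ receives one definite
sequence of rewards. Its terms lie in the finite set $R(\mathcal E)$ and its
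sum converges, so its terms are eventually $0$. The value is therefore a
finite sum of elements of $R(\mathcal E)$, and there are only countably many
such sums.\qed
\end{proof}

If $A\not\subseteq\overline A$ then Theorem \ref{agents} applies, and if
$\overline E\not\subseteq E$ then Theorem \ref{environments} applies. With
Proposition \ref{positive}, this proves part 1.

\begin{remark}
The maps in Proposition \ref{positive} preserve values exactly. So part 1
remains true if ``implies'' is replaced by ``iff'' in condition 4, or even
if we demand $V^{\pi^*}_\mu=V^\pi_{\mu_*}$ throughout.
\end{remark}

\begin{remark}
We have not used the Composability Lemma \cite[Lemma 1]{ap}, and in fact it
fails in general. Describe a finite framework by listing, for each
environment, the vector of its agents' values, and consider
\begin{gather*}
\F_1:\ (0,0,0),\ (1,2,3);\qquad \F_3:\ (0,0),\ (0,1);\\
\F_2:\ (0,0,0,0),\ (1,2,3,3),\ (0,0,0,1).
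\end{gather*}
The agent maps $(1,2,3)\mapsto(1,2,3)$ and $(1,2,3,4)\mapsto(1,1,1,2)$
extend to value-preserving transformations from $\F_1$ to $\F_2$ and from
$\F_2$ to $\F_3$. A transformation from $\F_1$ to $\F_3$ would have to send
the environment $(0,1)$ to the environment $(1,2,3)$, by Nontriviality 1 and
Faithfulness. That is impossible, since the former has two values and the
latter three.
\end{remark}

\subsection{Proof of Theorem \ref{main}, part 2}

Theorem \ref{agents} does not assume two-sidedness, so it already gives the
negative cases. It remains to prove the following.

\begin{proposition}\label{onesided}
If $A\subseteq\overline A$, there is a transformation from $\mathscr G$ to
$\mathscr H$.
\end{proposition}

\begin{proof}
Put $p(\pi)=\pi(a|z)$ and $\pi^*=\theta_{p(\pi)}$. If $\pi$ is deterministic
then so is $\pi^*$, so $\pi^*\in A\subseteq\overline A$. Given
$\mu\in\overline E$, let $d=V^{\theta_1}_\mu-V^{\theta_0}_\mu$. By
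\eqref{affine},
\[
V^{\pi^*}_\mu=V^{\theta_0}_\mu+d\cdot p(\pi).
\]
Let $\mu_*\in W^{\dt}\subseteq E$ be $\kappa_{\{a\}}$,
$\kappa_{\mathcal A\setminus\{a\}}$ or $\kappa_\emptyset$ according as $d$
is positive, negative or zero. Then $V^\pi_{\mu_*}$ is $p(\pi)$, $1-p(\pi)$
or $0$, respectively. In each case it ranks the agents $\pi$ exactly as
$V^{\pi^*}_\mu$ does, which is Faithfulness. Since $\theta_0^*=\theta_0$ and
$\theta_1^*=\theta_1$, both Nontriviality conditions follow from
\eqref{witness}.\qed
\end{proof}

Thus the printed definition admits three pairs beyond those of Figure
\ref{diamond}:
\[
\F^{\dt}_{\dt}\to\F^{\dt}_{\rnd},\qquad
\F^{\dt}_{\dt}\to\F^{\rnd}_{\rnd},\qquad
\F^{\rnd}_{\dt}\to\F^{\rnd}_{\rnd}.
\]
The middle one contradicts \cite[Theorem 3]{ap}. It also contradicts
\cite[Theorem 2]{ap}, whichever way the indices in that statement are read.

\section{Summary and conclusion}

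We proved the classification of Alexander and Pedersen for two-sided
transformations by two counts. A two-valued test separates stochastic agents
from deterministic ones (Theorem \ref{agents}), and countability separates
stochastic environments from deterministic ones (Theorem
\ref{environments}). The argument works for arbitrary real rewards on a
finite percept set, provided $0$ and $1$ are among them.

Whether the four frameworks really differ depends on what a transformation
must preserve. If it must respect comparisons between environments as well
as between agents, no two of them admit transformations in both directions.
If it need only respect comparisons between agents, they fall into exactly
two equivalence classes, according to whether agents may randomize.

\end{document}
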